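# Hidden Nodes in Generic, Sign-Restricted Ordinal-Poisson Causal Graphs: An Exact Identifiability Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which parts of an ordinal-Poisson causal graph can be recovered from observational data when an unknown number of nodes, of either type and in any position, are hidden. We work in the class of ordered-logit and log-linear models with generic parameters in which Poisson-to-Poisson weights are negative and the Poisson parents of each ordinal node act in a common direction. Delete every edge that leaves an ordinal node, and call the nodes still connected to an observed Poisson node the *core*. Within this class, the observed distribution determines the core and the parents and parameters of each core node, up to relabeling. It determines no edge into any other node. The criterion covers hidden causes with a single ordinal child, hidden mediators, and hidden networks of any depth. In the same class, all effects of interventions on observed Poisson nodes are identifiable, although one tie between weights in a competing model can create a spurious effect. We also give an estimator of the core that is consistent for almost all parameters.**

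***Index Terms*—causal discovery, identifiability, hidden variables, ordinal data, count data**

## I. Introduction

Shaska, Mitra, Wang, and Johnson [1] introduced causal graphs in which ordinal and Poisson variables coexist, and studied the generic identifiability of an edge between two such variables. Their motivating data [2] record the conservation status of animal species and the number of zoonotic viruses that each carries. Such a dataset omits many relevant quantities, and the analyst seldom knows how many are missing or where they enter. Hence, it is important to know which causal conclusions survive when the graph is only partly observed.

We answer this question for generic models under a sign restriction, with no assumption on the number, types, or arrangement of the hidden nodes. The answer depends on the interplay of the two node types. Identifiability spreads from the observed counts, in both directions, along every edge that leaves a Poisson node. It stops at edges that leave ordinal nodes.

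Fully observed models are comparatively well understood. Poisson graphs are treated in [3], and ordinal pairs in [4], which lists unmeasured confounding as an open problem. The result of [1] is extended to exponential families in [5]. Mishra and Mitra [6] orient every ordinal–exponential-family edge of a given skeleton at every parameter value, and [7] treats a semiparametric class of count models. These results assume that there are no hidden confounders.

Results with hidden discrete nodes usually require several measurements of each one, or a layered graph [8]–[10]. For instance, [10] uses at least $2K+1$ measurements to recover the Markov equivalence class of $K$ hidden variables. In linear non-Gaussian models, the effect within a confounded pair is in general determined only up to several alternatives [11]. In contrast, our criterion can recover arbitrarily many hidden nodes from one observed count and one observed ordinal variable.

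Our proof draws on several earlier ideas. Poisson mixtures are identifiable [12], and discrete sources can be separated from a single linear combination [13]. Together, these facts suggest reading the parents of a count from its distribution. They say nothing about a hidden node whose observed descendants are all ordinal, which is the main difficulty here. We reach such nodes through the singularities of generating functions, in the spirit of Fefferman's reconstruction of deterministic neural networks [14]. Our converse uses an exact form of universal approximation by stochastic networks [15].

We make three contributions, all for generic, sign-restricted models:

1) We prove that an edge is identifiable if and only if it points into the core. The mechanisms of all core nodes, hidden or observed, are identifiable.
2) We prove that the effects of interventions on observed Poisson nodes are identifiable without any knowledge of the hidden structure.
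3) We give a consistent estimator that needs no bound on the number of hidden nodes.

Section II describes the model and Section III states the results. Section IV gives the estimator, Section V gives examples, and Section VI concludes. The main proofs are in Section VII.

Notation: Calligraphic letters denote sets, graphs, and models. We write $\mathbb N=\{0,1,\dots\}$. Empty products equal one.

## II. Problem Setup

Let $\mathcal G$ be a finite directed acyclic graph (DAG) whose nodes are divided into Poisson nodes $\mathcal Q$ and ordinal nodes $\mathcal R$. Node $v$ carries a variable $X_v$ and has parent set $\mathcal P(v)$. Each edge $j\to v$ has a weight $w_{vj}\ne0$. Given its parents, $X_v$ has mass function $P_v(\cdot\mid\zeta_v)$, where
$$\zeta_v=\exp\Big(\sum_{j\in\mathcal P(v)}w_{vj}X_j\Big).\tag{1}$$
The two mechanisms are as follows.

- *Ordinal*: $X_v\in\{0,\dots,L_v-1\}$ with $L_v\ge3$, and
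$$\mathbb P(X_v\ge l\mid\zeta_v)=\frac{\gamma_{v,l}\zeta_v}{1+\gamma_{v,l}\zeta_v},\qquad \gamma_{v,1}>\dots>\gamma_{v,L_v-1}>0.\tag{2}$$
- *Poisson*: $X_v$ is Poisson with mean $\mu_v\zeta_v$, where $\mu_v>0$.

The joint mass function is the product of the $P_v$. This is the ordered-logit model of [1], with thresholds $-\log\gamma_{v,l}$, except that we leave all intercepts free.

Only a set $\mathcal O$ of named nodes is observed. We assume that every hidden node has a child, since a hidden sink can be deleted without changing anything else. A *model* $\mathcal M$ consists of the graph, the node types, the set $\mathcal O$, and the parameters. Two models are *equivalent* if they give $X_{\mathcal O}$ the same distribution. They may have different numbers of hidden nodes.

All models in this paper satisfy the following restriction.

**Assumption 1.** *Every edge between two Poisson nodes has a negative weight. For each ordinal node, the weights from its Poisson parents have a common sign.*

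The first part says exactly that all Poisson rates are bounded. It is the sign constraint familiar from auto-Poisson fields [16]. The sign in the second part may vary from node to node. Edges leaving ordinal nodes are unrestricted.

Two ambiguities are unavoidable. Hidden nodes can be renamed. A hidden ordinal node can also be *reversed*, that is, replaced by $L_v-1-X_v$. This negates the weights at $v$, adjusts thresholds and intercepts, and gives an equivalent model.

## III. Main Results

### A. Definitions

**Definition 1.** *Delete from $\mathcal G$ all edges leaving ordinal nodes, and ignore the directions of the remaining edges. The core $\mathcal C$ is the union of the connected components that contain an observed Poisson node.*

Equivalently, the core is the smallest set that contains the observed Poisson nodes, the Poisson parents of its members, and the children of its Poisson members.

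**Definition 2.** *A model is generic if it satisfies the following condition and the non-cancellation conditions* (G2) *and* (G3) *of Appendix VII-A.*

(G1) *The numbers $e^{w_{vj}}$, together with the $\gamma_{v,l}$ of the ordinal nodes that have parents, are algebraically independent over the rationals.*

Conditions (G2) and (G3) exclude accidental zeros among the coefficients of certain generating functions. They play the role of faithfulness, and they do not restrict the graph.

**Proposition 1.** *For every graph and observed set, Lebesgue-almost every parameter vector satisfying Assumption 1 is generic.*

*Proof.* See Appendix VII-A. □

### B. Identifiability

**Theorem 1.** *Let $\mathcal M$ and $\mathcal M'$ be equivalent generic models satisfying Assumption 1. After renaming hidden nodes of $\mathcal M'$ and reversing some of its hidden ordinal nodes, the two models have the same core. Every core node has the same parents, weights, and parameters in both models. The core nodes and their parents have the same types and numbers of levels.*

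*Proof.* See Appendices VII-B and VII-C. □

The next theorem shows that the core cannot be enlarged in any model.

**Theorem 2.** *For every generic model $\mathcal M$ satisfying Assumption 1, there is an equivalent generic model $\mathcal M'$ satisfying Assumption 1 with the following properties. The Poisson nodes outside the core of $\mathcal M$ are absent. The ordinal nodes outside that core have only new hidden nodes as parents. No weight of an edge of $\mathcal M$ into a non-core node occurs in $\mathcal M'$, even up to sign.*

*Proof.* See Appendix VII-D. □

Hence, an edge is present in every equivalent generic model exactly when it points into the core. Although the rest of the graph is lost, the loss does not affect the causal effects of the observed counts.

**Theorem 3.** *Equivalent generic models satisfying Assumption 1 give the same distribution to $X_{\mathcal O}$ under the intervention $\mathrm{do}(X_{\mathcal D}=c)$, for every set $\mathcal D$ of observed Poisson nodes and every $c\in\mathbb N^{\mathcal D}$.*

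*Proof.* See Appendix VII-E. □

The proof of Theorem 1 starts from the probability generating function of $X_{\mathcal O}$ and removes one mechanism at a time. Each removal introduces a new variable for each edge that it cuts. The dependence on that variable shows whether the edge leads to a Poisson parent, a Poisson child, or an ordinal child, and it allows that neighbor to be removed in turn. An edge from an ordinal parent contributes only a polynomial, so the process stops there.

## IV. Algorithm for Recovering the Core

Like the Bayesian information criterion used in [1], our estimator balances fit against a logarithmic penalty. There are countably many choices of graph, node types, and numbers of levels. By Proposition 1 and inner regularity of Lebesgue measure, we can fix compact sets $\mathcal K_1,\mathcal K_2,\dots$ of generic models, each with one such choice, whose union contains almost every parameter vector satisfying Assumption 1 for every choice.

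Let $\hat p_N$ be the empirical mass function of $N$ independent observations of $X_{\mathcal O}$, and let $p_{\mathcal M}$ be the mass function under $\mathcal M$. Define
$$(\hat k,\hat{\mathcal M})\in\arg\min_{k\ge1,\ \mathcal M\in\mathcal K_k}\ N\|p_{\mathcal M}-\hat p_N\|_2^2+2k\log N.\tag{3}$$

**Proposition 2.** *Suppose the true model lies in $\bigcup_k\mathcal K_k$. Almost surely, the core of $\hat{\mathcal M}$ and the edges into it are correct for all large $N$, and the parameters of the core mechanisms converge, up to renaming and reversal of hidden nodes.*

*Proof.* Let $p$ be the true mass function. We have $\mathbb E\|\hat p_N-p\|_2^2\le1/N$, and changing one observation moves $\hat p_N$ by at most $\sqrt2/N$. The bounded differences inequality gives $\mathbb P(\sqrt N\|\hat p_N-p\|_2>1+s)\le e^{-s^2}$. By the Borel–Cantelli lemma, $N\|\hat p_N-p\|_2^2<2\log N$ eventually.

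Let $k^*$ be the first index such that $\mathcal K_{k^*}$ contains a model with mass function $p$. The map from parameters to $p_{\mathcal M}$ is continuous by Scheffé's lemma, so each $k<k^*$ has a score of order $N$. Each $k>k^*$ loses on the penalty alone. Thus $\hat k=k^*$ eventually, and every limit point of $\hat{\mathcal M}$ has mass function $p$. Theorem 1 completes the proof. □

This shows that the core can be learned from data. We make no claim about running time or sample size.

## V. Examples

### A. Two Observed Variables

Suppose we observe only a count $X$ and an ordinal variable $Y$. Let $H,U,B$ be hidden counts, let $W$ be a hidden ordinal node, and take the edges
$$X\to H\to Y,\qquad U\to Y,\qquad X\leftarrow W\to Y,\qquad B\to W.$$
The core is $\{X,H,Y,U\}$. Within our class, the distribution of $(X,Y)$ therefore reveals the mediator $H$, the confounder $W$, and the absence of a direct edge between $X$ and $Y$. It also reveals $U$, which is independent of $X$ and has a single ordinal child. Any network of Poisson ancestors placed above $U$ would be recovered as well. The node $B$ cannot be recovered, although it is a common cause of $X$ and $Y$.

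### B. One Tie Can Create a Spurious Effect

Some genericity is needed for the competing model, even when the true model is generic. Let the true graph be $X\leftarrow W\to Y$, with the types above and weight $\alpha$ on $W\to X$. Then $X$ has no effect on $Y$. Write $m_h(c)=\mathbb P(W=h,X=c)$, so that $m_1(c)=\kappa e^{\alpha c}m_0(c)$ for a constant $\kappa>0$.

Add a hidden ordinal child $S$ of $X$ with the same weight $\alpha$ and with
$$\mathbb P(S\ge1\mid X=c)=\sigma_c=\frac{\kappa e^{\alpha c}}{1+\kappa e^{\alpha c}}.$$
Then $m_0(c)\sigma_c=m_1(c)(1-\sigma_c)$. Hence the events $\{W=0,S\ge1\}$ and $\{W=1,S=0\}$ are equally likely given any value of $X$.

Let $g$ be a small nonzero function of $y$ that sums to zero. Add $g$ to the conditional mass function of $Y$ on the first event, and subtract it on the second. By Lemma 3 below, hidden ordinal nodes can realize this conditional distribution. The distribution of $(X,Y)$ is unchanged. However, the mass function of $Y$ under $\mathrm{do}(X=c)$ changes by
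$$g(y)\big[\mathbb P(W=0)\sigma_c-\mathbb P(W=1)(1-\sigma_c)\big],$$
which varies with $c$.

## VI. Conclusions

For generic ordinal-Poisson models satisfying Assumption 1, a connectivity condition decides exactly which edges remain identifiable when arbitrary nodes are hidden. In the same class, the effects of observed counts are always identifiable. Assumption 1 makes our series converge, and we do not know whether the criterion holds without it. The sample size needed to find a node deep inside the core also remains open.

## VII. Appendix

Throughout, we reverse ordinal nodes where necessary so that every edge leaving a Poisson node has a negative weight. This preserves (G1), and makes every $\zeta_v$ bounded.

### A. Generating Functions and Proof of Proposition 1

Put $d_l(x)=\mathbb 1\{x=l\}-\mathbb 1\{x=l-1\}$. The Poisson and ordinal mechanisms are, respectively,
$$P_v(x\mid\zeta)=\sum_{n\ge x}\frac{(-1)^{n-x}(\mu_v\zeta)^n}{x!\,(n-x)!},\tag{4}$$
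$$P_v(x\mid\zeta)=\mathbb 1\{x=0\}+\sum_{l=1}^{L_v-1}d_l(x)\frac{\gamma_{v,l}\zeta}{1+\gamma_{v,l}\zeta}.\tag{5}$$

Fix $\mathcal D\subseteq\mathcal C$, and call its nodes *opened*. We attach three kinds of *ports* to the nodes outside $\mathcal D\cap\mathcal Q$.

- Such a node has one *value port* for each edge from it into $\mathcal D$, and one more if it is observed.
- An unopened node has one *input port* for each edge into it from $\mathcal D\cap\mathcal Q$.
- An opened ordinal node has one *threshold port*.

Each port carries its own variable. Let $t_v$ and $z_v$ be the products of the value variables and of the input variables at $v$, and let $r_v$ be the threshold variable. Define
$$Z_{\mathcal D}=\sum_x\ \prod_{v\notin\mathcal D}t_v^{x_v}P_v(x_v\mid z_v\zeta_v)\prod_{v\in\mathcal D\cap\mathcal R}\Big(t_v^{x_v}\sum_l d_l(x_v)r_v^l\Big),\tag{6}$$
where the sum is over configurations with $x_j=0$ for $j\in\mathcal D\cap\mathcal Q$. In particular, $Z_\emptyset$ is the probability generating function of $X_{\mathcal O}$.

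On a complex neighborhood of any bounded part of the nonnegative orthant, each Poisson factor is bounded by $K^{x_v+1}/x_v!$ and each ordinal factor by $K$, for some constant $K$. Hence $Z_{\mathcal D}$ is analytic there. The same bounds show that it is entire in the value and threshold variables. Its Taylor series at zero therefore converges absolutely whenever the input variables are small.

Let $Z^*_{\mathcal D}$ consist of the terms in which every input variable has a positive exponent. Equivalently, subtract $\mathbb 1\{x_v=0\}$ from $P_v$ at each node with an input port. Call a monomial *admissible* if the following hold at every node $v$:

- The value ports have a common exponent $x_v$ in the state space of $v$.
- The input ports have a common exponent $n_v\ge1$. If $v$ is Poisson and also has a value port, then $n_v\ge x_v$.
- A threshold port has an exponent $l_v\in\{1,\dots,L_v-1\}$. If $v$ also has a value port, then $x_v\in\{l_v-1,l_v\}$.

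Only admissible monomials can occur in $Z^*_{\mathcal D}$. For an ordinal node $v$ with an input port, let $Z^*_{\mathcal D,v,a}$ be obtained from $Z^*_{\mathcal D}$ by replacing the whole factor of $v$ with $\mathbb 1\{x_v=a\}$. Definition 2 requires the following for every $\mathcal D\subseteq\mathcal C$.

(G2) *Every admissible monomial has a nonzero coefficient in $Z^*_{\mathcal D}$.*

(G3) *For each ordinal $v$ with an input port, the same monomials have nonzero coefficients in $Z^*_{\mathcal D,v,0}$ and $Z^*_{\mathcal D,v,L_v-1}$.*

*Proof of Proposition 1.* Condition (G1) fails only on countably many null sets. Fix rationally independent weights. By the bounds above, each coefficient in (G2) and (G3) is analytic in $(\mu,\gamma)$ on a neighborhood of the nonnegative orthant. Expand it at $(\mu,\gamma)=0$ using (4) and (5).

A term of this expansion chooses a power $n_v$ of $\zeta_v$ for each $v\notin\mathcal D$, and an index $l_v$ if $v$ is ordinal and $n_v\ge1$. Different choices give different monomials in $(\mu,\gamma)$. Moreover,
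$$\prod_{v\notin\mathcal D}\zeta_v^{n_v}=\prod_jq_j^{x_j},\qquad q_j=\exp\Big(\sum_{v\notin\mathcal D:\,j\to v}w_{vj}n_v\Big).\tag{7}$$
For each choice, the sum over $x$ therefore factors over the nodes.

For (G2), the admissible monomial fixes $x_j$ at the nodes with value ports and $n_j$ at those with input ports. Choose all remaining powers positive. At nodes with value ports, choose the free powers and indices so that $n_j\ge x_j$ or $d_{l_j}(x_j)\ne0$, according to the type. These nodes then contribute nonzero factors. Any other node outside $\mathcal D\cap\mathcal Q$ contributes $(q_j-1)^{n_j}/n_j!$ if it is Poisson, and $\pm q_j^{l_j-1}(q_j-1)$ if it is ordinal. Such a node is hidden, so it has children, and none of them is opened. Hence $q_j\ne1$, and the coefficient is a nonzero analytic function.

For (G3), the Taylor coefficients of the two functions being compared differ by the positive factors $q_v^{L_v-1}$. So either both functions vanish identically, or neither does.

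A nonzero analytic function has a null zero set. A countable union and Fubini's theorem complete the proof. □

### B. Opening One Node

Let the model be generic. When we give numerical values to variables, those at ordinal value ports and threshold ports may be any positive numbers, and all others are small and positive. We call the values *typical* if they avoid the zeros of the countably many nonzero analytic functions that appear below.

Let $j$ be a Poisson node with a port, or an ordinal node with an input port. Then $j\in\mathcal C\setminus\mathcal D$. Put $\mathcal D^+=\mathcal D\cup\{j\}$, $t=t_j$, and $z=z_j$.

Opening $j$ creates value ports at its parents outside $\mathcal D\cap\mathcal Q$. Write $y$ for their exponents and $\alpha$ for the corresponding weights. If $j$ is Poisson, all ports at $j$ disappear, and input ports appear at its unopened children. Write $n$ for their exponents and $\beta$ for their weights. If $j$ is ordinal, its input ports disappear, and a threshold port appears with exponent $l$.

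Keep the terms of $Z_{\mathcal D^+}$ in which every surviving old input variable has a positive exponent. Let $A_{y,n}$, or $A_{y,l}$, be the coefficient with respect to the new variables. It is a function of the surviving old variables. Admissibility is checked node by node, and the new ports sit at distinct nodes. Hence (G2) gives
$$A_{y,n}\not\equiv0\ \text{ if all entries of $n$ are positive},\qquad A_{y,l}\not\equiv0.\tag{8}$$

*Poisson nodes.* Put $\lambda_y=\mu_je^{\alpha\cdot y}$ and $\rho_n=e^{\beta\cdot n}$. Splitting (6) according to the parent values and $x_j=c$ gives
$$Z^*_{\mathcal D}=\sum_y\sum_{c\ge0}e^{-z\lambda_y}\frac{(zt\lambda_y)^c}{c!}f_y(c)-K_0.\tag{9}$$
Here $K_0$ is the term subtracted when $j$ has an input port, and it does not depend on $z$ or $t$. The function $f_y(c)$ is the $y$-coefficient of the retained part of $Z_{\mathcal D^+}$, with the new input variables set to $e^{\beta_ic}$. The bounds following (6) give $\sum_y\sup_c|f_y(c)|<\infty$.

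For $c$ at least some $c_0\ge1$, the new input variables are small. Thus $f_y(c)=\sum_nA_{y,n}\rho_n^c$, with absolute convergence jointly in $(y,n)$. For these $c$, the coefficient of $t^c/c!$ in (9) is
$$\sum_{y,n}e^{-z\lambda_y}A_{y,n}\,(z\lambda_y\rho_n)^c.\tag{10}$$
The bases in (10) are distinct by (G1). They are bounded and can accumulate only at zero. The largest base with a nonzero coefficient dominates as $c\to\infty$. Subtracting terms one at a time shows that the sequence (10) determines all of its nonzero terms.

To study the dependence on $z$, we use the Borel transform
$$\mathsf B\Big(\sum_ka_kz^k\Big)(u)=\sum_kk!\,a_ku^{-k-1}.$$
It sends $e^{-z\lambda}z^c/c!$ to $(u+\lambda)^{-c-1}$. Therefore
$$\mathsf BZ^*_{\mathcal D}(u)=\sum_y\frac1{u+\lambda_y}F_y\Big(\frac{t\lambda_y}{u+\lambda_y}\Big)-\frac{K_0}u,\tag{11}$$
where
$$F_y(q)=\sum_{c<c_0}f_y(c)q^c+\sum_nA_{y,n}\frac{(\rho_nq)^{c_0}}{1-\rho_nq}$$
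is meromorphic in the plane. Since $0<t\le1$, the $y$th term of (11) has its singularities in $[-\lambda_y,0]$. It is $O(\sup_c|f_y(c)|/|u|)$ for $|u|\ge3\lambda_y$. Hence (11) is single-valued and analytic outside the countable compact set consisting of $0$, the points $-\lambda_y$, and the points
$$u_{y,n}=\lambda_y(t\rho_n-1).\tag{12}$$
The nonzero $u_{y,n}$ differ from each other and from every $-\lambda_{y'}$. This follows from (G1) when $t=1$, and from typicality otherwise. So each nonzero $u_{y,n}$ is at most a simple pole, with residue $A_{y,n}$.

*Ordinal nodes.* Put $\nu_{y,l}=\gamma_{j,l}e^{\alpha\cdot y}$. By (5),
$$Z^*_{\mathcal D}=\sum_{y,l}A_{y,l}\frac{z\nu_{y,l}}{1+z\nu_{y,l}},\qquad\sum_{y,l}|A_{y,l}|<\infty.\tag{13}$$
The $\nu_{y,l}$ are distinct, bounded, and can accumulate only at zero. Thus (13) is meromorphic in $z$, and its poles and residues determine its terms.

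Let $s$ be one of the variables that disappear when $j$ is opened. A *slice* of $Z^*_{\mathcal D}$ in $s$ is formed in two steps. First, take the coefficient of some variables at nodes other than $j$, with exponents that extend to an admissible monomial. Second, give typical values to all remaining variables except $s$.

**Lemma 1.** *A slice $\Phi(s)=\sum_ka_ks^k$ behaves as follows.*

*(a) At a value port of a Poisson node, $k!\,a_k\sim b\rho^k$ for some $b\ne0$ and $\rho>0$.*

*(b) At an input port of a Poisson node, $\Phi$ is entire. Its Borel transform is single-valued and analytic outside a countable compact subset of $(-\infty,0]$, and has a simple pole at a negative point.*

*(c) At an input port of an ordinal node, $\Phi$ has a finite radius of convergence. It extends meromorphically to the plane and is bounded on $(0,\infty)$.*

*These cases remain mutually exclusive after changing the constant term and multiplying by an integer power of $s$.*

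*Proof.* Formulas (9)–(13) hold for the slice, with each $A$ replaced by its coefficient. The fixed exponents extend to an admissible monomial for $\mathcal D^+$. By (G2), some $A_{y,l}$, or some $A_{y,n}$ with all entries of $n$ positive, is still nonzero. Then (10) gives (a) and (13) gives (c).

For (b), we need $t\rho_n\ne1$ for this $n$. If $j$ has a value port, then $t<1$. Otherwise $j$ is hidden and has an unopened child, so $\rho_n<1$.

The radius of convergence separates (c) from the other cases. By Pringsheim's theorem, a power series whose coefficients eventually have one sign is singular at the positive point of its circle of convergence. So in case (a) the Borel transform has a positive singularity, even after a shift of the coefficients. This separates (a) from (b). □

The next lemma recovers weights from sets of exponents. Consider a set
$$E=\{\theta+\alpha\cdot f+\omega\cdot k:(\theta,f,k)\in S\},\qquad S\subseteq\Theta\times\prod_i\{0,\dots,L_i-1\}\times\mathbb N^p.\tag{14}$$
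Here $\Theta\subset\mathbb R$ is finite and nonempty, each $L_i\ge3$, and $S$ contains every point for which all entries of $k$ are large enough. The entries of $\alpha$ and $\omega$, together with the differences between one element of $\Theta$ and the others, are rationally independent. *Reflecting* a coordinate means replacing $f_i$ by $L_i-1-f_i$, which negates $\alpha_i$ and shifts $\Theta$.

**Lemma 2.** *Suppose $E$ has two such representations. After reordering coordinates and reflecting some in the second, the $L_i$ agree and $\omega=\omega'$. Points with the same value correspond by*
$$(\theta,f,k)\mapsto(\theta',f,k+\delta(\theta,f)),$$
*where $\theta\mapsto\theta'$ is a bijection and $\delta$ is integer-valued. If $\delta\equiv0$, then $\Theta=\Theta'$ and $\alpha=\alpha'$. This holds in particular when $S$ and $S'$ are the full products.*

*Proof.* The listed independent numbers form a basis of the group generated by differences of elements of $E$. The two representations therefore give an affine lattice isomorphism taking $S$ onto $S'$, where $\Theta$ is represented by the vertices of a standard simplex.

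The recession cone of the closed convex hull of $S$ is the orthant of the $k$-coordinates. The primitive generators of its extreme rays are preserved, so $\omega=\omega'$ after reordering.

Modulo these directions, $S$ is the set of lattice points in a product of a standard simplex and intervals of length at least two. Vertices map to vertices. After reflections, a vertex with $f=0$ maps to a vertex with $f'=0$. At these vertices, the edges of lattice length one belong to the simplex and the longer edges belong to the intervals. Hence the factors correspond, which gives the stated map.

If $\delta\equiv0$, then $\theta+\alpha\cdot f=\theta'+\alpha'\cdot f$ for all $\theta$ and $f$. For full products, $\mathbb N^p+\delta=\mathbb N^p$ forces $\delta=0$. □

### C. Proof of Theorem 1

Primes refer to $\mathcal M'$. Call $\mathcal D\subseteq\mathcal C$ and $\mathcal D'\subseteq\mathcal C'$ *matched* if their nodes and their ports can be paired so that the following hold.

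1) Paired nodes have the same type and the same $\mu$ or $\gamma$. The pairing preserves the names of observed Poisson nodes and the weighted edges from $\mathcal D\cap\mathcal Q$ into $\mathcal D$.
2) Paired ports have the same kind and sit at nodes with the same state space. They come from the same observed name, from the thresholds of paired nodes, or from edges of equal weight at paired nodes.
3) $Z^*_{\mathcal D}=Z'^*_{\mathcal D'}$ when paired variables are identified.

We do not yet require that ports sharing a node in $\mathcal M$ share a node in $\mathcal M'$.

We allow a value port at an ordinal node of $\mathcal M'$ to be reflected. This means that this one edge or observation reads $L-1-x$ in place of $x$. For an edge, it negates the weight and rescales the parameters of the head. It replaces $Z'(s)$ by $s^{L-1}Z'(1/s)$ in the variable concerned, so Appendix VII-B still applies.

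The empty sets are matched because the models are equivalent. Here we reflect the port of any observed node that our sign convention reversed in only one model. We now enlarge a matched pair. In each case below, we choose a variable $s$, sitting at $j$ in $\mathcal M$ and at $j'$ in $\mathcal M'$, and give typical values to the other variables.

*Case 1: Some Poisson node has a value port.* Let $s$ be its variable. Let $m$ and $m'$ be the products of the other variables at $j$ and $j'$. By (10), the numbers $m\lambda_y\rho_n$ with $A_{y,n}\ne0$ form the same set in both models. So $m/m'$ lies in a fixed countable set. For typical values, this forces $m=m'$ as monomials. Hence the same ports sit at $j$ and $j'$, and $z=z'$.

Take logarithms of the bases and apply Lemma 2 with $\Theta=\{\log\mu_j\}$. Its hypotheses follow from (G1) and (8). The coordinates $f$ index the ordinal parents, while $k$ indexes the Poisson parents and the children.

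We must show that $\delta=0$. This is not automatic, since coefficients with a zero entry in $n$ can vanish. Fix $f$ and a coordinate $i$ of $k$, and fix the other entries of $k$ at values that are positive in both models. Let $\Phi(\xi)$ and $\Psi(\xi)$ be the generating series, over the $i$th exponent, of the coefficients $e^{-z\lambda_y}A_{y,n}$ in $\mathcal M$ and $\mathcal M'$. Then
$$\Psi(\xi)=\xi^{\delta_i}\Phi(\xi).\tag{15}$$
Apart from their constant terms and the factors $e^{-z\lambda_y}$, these series are slices of $Z^*_{\mathcal D^+}$ and its primed counterpart. For an input port, the extra factor is constant. For a value port, it tends to one as the exponent grows. Thus Lemma 1 applies, and the two new ports have the same kind and node type. Suppose $\delta_i\ne0$. By symmetry, we may take $\delta_i>0$.

- In case (a), the shift multiplies the asymptotic form of $k!\,a_k$ by a constant times $k^{\delta_i}$. This contradicts (a) for $\Psi$.
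- In case (b), $\mathsf B\Psi=(-d/du)^{\delta_i}\mathsf B\Phi$. Take a small circle around a simple pole of $\mathsf B\Psi$ that avoids both countable singular sets. The integral of $\mathsf B\Psi$ over it is nonzero, but the derivative of a single-valued function integrates to zero.
- In case (c), the coefficient of $\xi$ in $\Psi$ is nonzero by (8). Hence $\delta_i=1$ and $\Phi(0)\ne0$. The ordinal child $v$ concerned then has no old input port in $\mathcal M$, since otherwise the terms with $n_v=0$ would have been discarded. So $\Phi(0)$ is a positive multiple of a coefficient of $Z^*_{\mathcal D^+,v,0}$ with respect to the other new variables. As $\xi\to\infty$, the mechanism of $v$ concentrates on its top level. By dominated convergence, $\Phi(\xi)$ tends to a positive multiple of the same coefficient of $Z^*_{\mathcal D^+,v,L_v-1}$. This limit is nonzero by (G3) and typicality. Then $\Psi=\xi\Phi$ is unbounded, contradicting (c).

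Hence $\delta\equiv0$. By Lemma 2, $\mu_j$ and all new weights agree with their primed counterparts. Then (10) gives $A_{y,n}=A'_{y,n}$.

*Case 2: No Poisson node has a value port, but one has an input port.* Let $s$ be its variable, and write $z=ms$ and $z'=m's$. Now $t=t'=1$, and both $j$ and $j'$ have unopened children.

By (8), (11), and (12), the nonzero accumulation points of the poles of the Borel transform in $s$ are exactly the points $-m\lambda_y$. As before, $m=m'$, so the same ports sit at $j$ and $j'$ and we may work with $z$. The sets $\{\lambda_y\}$ agree. Lemma 2, for full products, matches $\mu_j$ and the parent weights and state spaces.

Fix $y$. All poles sufficiently close to $-\lambda_y$ have the form $\lambda_y(\rho_n-1)$ with this same $y$. Thus the sets $\{\rho_n:A_{y,n}\ne0\}$ in the two models agree below some positive level. Lemma 2 gives $\beta=\beta'$ after reordering. The points (12) are now the same functions of $(y,n)$ in both models, and their residues give $A_{y,n}=A'_{y,n}$ for $n\ne0$. So the new starred functions agree, and Lemma 1 matches the node types at the new input ports.

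*Case 3: Some ordinal node has an input port.* Let $s$ be its variable, and write $z=ms$ and $z'=m's$. By (8) and (13), the poles in $s$ are exactly the points $-1/(m\nu_{y,l})$. Again $m=m'$, so the same input ports sit at $j$ and $j'$. Lemma 2, for full products and with $\Theta=\{\log\gamma_{j,l}\}_l$, matches the thresholds and the parent weights and state spaces. The residues give $A_{y,l}=A'_{y,l}$.

In all three cases, the coefficient identities hold for typical values, and hence identically. The same ports disappear in both models, so the edges and observed names attached to them correspond. Therefore $\mathcal D\cup\{j\}$ and $\mathcal D'\cup\{j'\}$ are matched.

When none of the cases applies, $\mathcal D$ contains all observed Poisson nodes, all Poisson parents of its members, and all children of its Poisson members. Hence $\mathcal D=\mathcal C$, and likewise $\mathcal D'=\mathcal C'$.

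It remains to assemble the ordinal nodes from their ports. By (G2), the monomials of the polynomial $Z^*_{\mathcal C}$ are exactly the admissible ones. Consider the set of exponent pairs of two ports. For ports at different nodes, it is a product set. For two value ports at one node, it is the diagonal. For a value port and a threshold port at one node, it is $\{(x,l):x\in\{l-1,l\}\}$. Since $L\ge3$, neither of the last two sets is a product. So ports share a node in $\mathcal M$ exactly when they do in $\mathcal M'$.

Neither of these two sets is preserved by reflecting a single value port. Hence, at each ordinal node of $\mathcal M'$, either all value ports were reflected or none were, and none were if the node has a threshold port. The reflections therefore amount to reversing whole nodes. The port of an observed node was matched according to its recorded values. Thus, once the sign convention is undone, no observed node is reversed. All edges into the core, and all core parameters, now correspond. □

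### D. Proof of Theorem 2

**Lemma 3.** *Let $T(x\mid y)$ be a strictly positive conditional mass function of an ordinal node given finitely many ordinal inputs. Then $T$ is realized exactly by a network of new hidden ordinal nodes, in which the output has only new nodes as parents and descends from every input and every new node. The weights, and the thresholds of the non-source nodes, can be chosen freely in a nonempty open set.*

*Proof.* For each input configuration $y$, introduce a source $U_y$ with the levels of the output and a positive mass function $\pi(\cdot\mid y)$. The map $(y,U)\mapsto U_y$ is computed by threshold gates. A first layer tests whether each coordinate of $(y,U)$ is at least each level. A second layer has one gate for each configuration of $(y,U)$, which fires exactly at that configuration. The output is a weighted sum of the second layer.

Replace each gate by a three-level ordinal node, with levels $0$ and $2$ representing its two states and with both thresholds inside its margin. Place the output thresholds between consecutive output values. Multiplying all weights and thresholds by a large constant makes the error probability less than $\varepsilon<\min T$ for every $(y,U)$. This persists under small perturbations, which we also use to make all weights nonzero.

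The resulting conditional mass function $T_\pi$ is continuous in $\pi$, and $\|T_\pi-\pi\|_\infty\le\varepsilon$. Hence $\pi\mapsto T+\pi-T_\pi$ maps the compact convex set of conditional mass functions within $\varepsilon$ of $T$ into itself. By Brouwer's theorem it has a fixed point, at which $T_\pi=T$. □

Every non-core Poisson node is hidden and has only non-core children. No non-core node has a Poisson parent in the core. Hence, summing $\prod_{v\notin\mathcal C}P_v$ over the non-core Poisson variables gives a positive function $\tau$ of the ordinal variables alone. It is the joint mass function of the non-core ordinal nodes when the core is set by intervention.

Apply the chain rule in a topological order of $\mathcal G$. Interventions on later nodes do not affect earlier ones, so
$$\tau=\prod_{v\in\mathcal R\setminus\mathcal C}T_v(x_v\mid\text{ordinal nodes preceding }v),$$
with each $T_v$ positive. Form $\mathcal M'$ by keeping the core mechanisms, deleting the non-core Poisson nodes, and realizing each $T_v$ by Lemma 3.

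The new graph is acyclic, satisfies Assumption 1, and has the same core. Directed paths between retained nodes persist, so every hidden node still has a child. Choose the new exponentiated weights and non-source thresholds algebraically independent over the field generated by the old ones. This gives (G1) and ensures that no discarded weight reappears.

No port sits at a deleted or new node, and $\tau$ is unchanged. Thus all the functions in (G2) and (G3) are unchanged, so $\mathcal M'$ is generic. In particular $Z_\emptyset$ is unchanged, so $\mathcal M'$ is equivalent to $\mathcal M$. □

### E. Proof of Theorem 3

By Theorem 1, we may identify the two cores, their parameters, and their ports. We show by induction that the full functions satisfy $Z_{\mathcal D}=Z'_{\mathcal D}$ for every $\mathcal D\subseteq\mathcal O\cap\mathcal Q$. This holds for $\mathcal D=\emptyset$.

An unopened observed Poisson node $j$ has a value port. Formula (10) also holds for $Z_{\mathcal D}$, with $A_{y,n}$ now the unrestricted coefficients of $Z_{\mathcal D\cup\{j\}}$. Its bases are distinct and are the same in both models. Hence all these coefficients agree, which completes the induction.

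By analytic continuation, $Z_{\mathcal D}=Z'_{\mathcal D}$ on the positive orthant. Set the value variable of each edge into $\mathcal D$ to one, and the input variable of each edge $j\to v$ leaving $\mathcal D$ to $e^{w_{vj}c_j}$. Then (6) omits the mechanisms of $\mathcal D$ and evaluates all other mechanisms at $X_{\mathcal D}=c$. It is therefore the probability generating function of $X_{\mathcal O\setminus\mathcal D}$ under $\mathrm{do}(X_{\mathcal D}=c)$. □
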